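\documentclass[aps,pre,twocolumn,floatfix]{revtex4-2}

\usepackage{microtype}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\tg}{\widetilde g}
\newcommand{\tn}{\widetilde\nabla}

\begin{document}

\title{One Iteration Is Enough: a Short Proof of the Nonconvex Rate for Frank-Wolfe with Inexact Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Learning how to combine the layers of a multilayer graph leads to a nonconvex problem whose gradient is costly to evaluate. Venturini, Cristofari, Rinaldi and Tudisco solve it by a Frank-Wolfe method with estimated gradients, and their main theorem bounds the best stationarity gap reached in $n$ iterations. In this work, we prove that theorem in a few lines. We examine a single iteration, at which the objective decreases little, bound the estimated gap there, and pass to the true gap once, at the end. The only tool is the descent lemma. The shorter argument also gives a stronger statement: the admissible range of relative gradient errors is doubled, and the constants are smaller whenever errors are allowed.
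\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The Frank-Wolfe (FW) method \cite{frank1956} is a natural choice for smooth optimization over sets on which linear functions are easy to minimize. Such sets arise in semi-supervised learning on multilayer graphs, where the parameters that combine the layers range over the product of a simplex and a box \cite{venturini2023}, and more generally in bilevel optimization \cite{palmieri2026}.

In these applications the objective is nonconvex, and each evaluation requires the solution of an inner problem. The gradient is therefore replaced by an estimate. This affects both the direction and the stepsize, whereas stationarity must still be measured with the true gradient.

Venturini, Cristofari, Rinaldi and Tudisco \cite[Theorem~IV.2]{venturini2023} show that the $\mathcal O(1/\sqrt n)$ rate of the exact method survives when the error is a small fraction of the estimated FW gap. Their proof compares three gaps, expresses the progress of every iteration through the true one, sums separately over two classes of iterations, and inverts the resulting inequality by a further case distinction.

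In this work, we show that most of these steps can be omitted. One of the first $n$ iterations must lower the objective by at most a $1/n$ share of the initial suboptimality. The hypotheses of the theorem are all written in terms of the estimated gap, so they bound it directly at that iteration. A single one-sided comparison then bounds the true gap. We obtain the full theorem, under a weaker accuracy requirement and without using any lemma of \cite{venturini2023}.

\section{Related Work on Nonconvex and Inexact FW Methods}
\label{sec:related}

We recall here the closest analyses, indicating what we take from each.

For exact gradients, Lacoste-Julien \cite{lacoste2016} establishes the $\mathcal O(1/\sqrt n)$ rate. He separates short from full steps by comparing the gap with a curvature constant, and we use the same threshold. The underlying principle, that a bounded total decrease forces some small decrease, is classical for gradient methods \cite[\S1.2.3]{nesterov2004}. Bomze, Rinaldi and Zeffiro \cite[Theorem~5.1]{bomze2020} treat the away-step variant under the two stepsize conditions later adopted in \cite{venturini2023}. Our two estimates on the decrease are the inexact versions of theirs, and they occur as intermediate steps in \cite{venturini2023}. Pokutta \cite[Theorem~4.7]{pokutta2023} presents a short argument for exact gradients and a constant stepsize determined by the number of iterations.

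The error model below follows Freund and Grigas \cite{freund2016}, who study the convex case. For nonconvex objectives, Pedregosa et al.\ \cite{pedregosa2020} allow a multiplicative error in the linear subproblem, with exact gradients. Hu \cite[Theorem~6]{hu2026} allows gradient errors and, as we do, works with the estimated gap before passing to the true one. That result concerns one prescribed stepsize, whose constant also involves a bound on $\|\nabla f\|$, and it has an additive error term. It does not cover the stepsizes or give the bound considered here.

Finally, Palmieri et al.\ \cite{palmieri2026} invoke the theorem of \cite{venturini2023} to bound the stopping time of the method, and extend its proof scheme to away-step and pairwise variants. To our knowledge, the original proof is the simplest one available for the full statement, and we compare with it in \S\ref{sub:comparison}.

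\section{Minimizing with an Estimated Gradient}
\label{sec:setting}

\subsection*{Problem Set-up}

Let $S$ be a nonempty compact convex subset of a Euclidean space, with diameter $\Delta$, and let $f$ have an $M$-Lipschitz gradient on $S$. We study the problem
\begin{equation}
\label{eq:problem}
f^*=\min_{\bt\in S}f(\bt).
\end{equation}
In \cite{venturini2023}, $\bt$ collects the aggregation and regularization parameters, and $f$ is a cross-entropy loss on held-out labels. This particular form plays no role in the theorem.

We need only the descent lemma \cite[Lemma~1.2.3]{nesterov2004}: if $\bt$ and $\bt+d$ lie in $S$, then
\begin{equation}
\label{eq:descent}
f(\bt)-f(\bt+d)\ge-\nabla f(\bt)^\top d-\frac M2\|d\|^2 .
\end{equation}
It follows by integrating the inequality $(\nabla f(\bt+td)-\nabla f(\bt))^\top d\le Mt\|d\|^2$ over $t\in[0,1]$.

\subsection*{Inexact FW Iteration}

The method starts from $\bt_0\in S$. At iteration $n$ it receives an estimate $\tn f(\bt_n)$ of the gradient and sets
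\begin{equation}
\label{eq:fw}
\begin{gathered}
\hat{\bt}_n\in\argmin_{\bt\in S}\tn f(\bt_n)^\top(\bt-\bt_n),\\
d_n=\hat{\bt}_n-\bt_n,\qquad \bt_{n+1}=\bt_n+\eta_nd_n,
\end{gathered}
\end{equation}
for some stepsize $\eta_n\in(0,1]$. By convexity, all iterates belong to $S$.

\section{Bounding the Gap from One Iteration}
\label{sec:main}

\subsection{Convergence Analysis}

The true and the estimated FW gaps are
\begin{align}
g_n^{FW}&=\max_{\bt\in S}\nabla f(\bt_n)^\top(\bt_n-\bt),\label{eq:truegap}\\
\tg_n&=\max_{\bt\in S}\tn f(\bt_n)^\top(\bt_n-\bt).\label{eq:estgap}
\end{align}
Both are nonnegative, and $\tg_n=-\tn f(\bt_n)^\top d_n$. The true gap vanishes exactly when $\bt_n$ is stationary for \eqref{eq:problem}. We also write
\begin{gather*}
g_n^*=\min_{0\le i<n}g_i^{FW},\qquad h=f(\bt_0)-f^*,\\
D_n=f(\bt_n)-f(\bt_{n+1}).
\end{gather*}
As in \cite{freund2016,venturini2023}, the error is measured along feasible directions.

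\begin{assumption}
\label{ass:error}
At each iteration $n$, a number $\epsilon_n\ge0$ satisfies, for all $\bt\in S$,
\begin{equation}
\label{eq:error}
\big|(\nabla f(\bt_n)-\tn f(\bt_n))^\top(\bt-\bt_n)\big|\le\epsilon_n .
\end{equation}
\end{assumption}

We can now state the rate. Its entire proof is Appendix~\ref{app:theorem}.

\begin{theorem}
\label{thm:main}
In the setting of \S\ref{sec:setting}, suppose that the iterates \eqref{eq:fw} satisfy Assumption~\ref{ass:error} with
\begin{equation}
\label{eq:relative}
\epsilon_n\le\sigma\,\tg_n,\qquad 0\le\sigma<\frac12,
\end{equation}
and that, for a fixed $\rho>0$,
\begin{gather}
\eta_n\ge\bar\eta_n=\min\left(1,\frac{\tg_n}{M\|d_n\|^2}\right),\label{eq:step}\\
D_n\ge\rho\,\bar\eta_n\tg_n,\label{eq:decrease}
\end{gather}
where $\bar\eta_n=1$ if the denominator vanishes. Then, for every $n\ge1$,
\begin{equation}
\label{eq:new}
g_n^*\le(1+\sigma)\max\left(\sqrt{\frac{\Delta^2Mh}{n\rho}},\frac{2h}{n(1-2\sigma)}\right).
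\end{equation}
In particular, if $\sigma<1/3$,
\begin{equation}
\label{eq:old}
g_n^*\le\max\left(\sqrt{\frac{\Delta^2Mh}{n\rho(1-\sigma)^2}},\frac{2h}{n(1-3\sigma)}\right).
\end{equation}
\end{theorem}

Theorem~IV.2 of \cite{venturini2023} asserts \eqref{eq:old} under \eqref{eq:step}--\eqref{eq:decrease} and the condition $\epsilon_n\le\frac{\sigma}{1+\sigma}\tg_n$, with $0\le\sigma<1/3$. That condition implies \eqref{eq:relative} with the same $\sigma$, so Theorem~\ref{thm:main} contains their result. Note that their condition allows any uniform bound below $1/4$ on the ratio $\epsilon_n/\tg_n$, while \eqref{eq:relative} allows any below $1/2$.

The proof shows that each single iteration $i$ satisfying \eqref{eq:error}--\eqref{eq:decrease} obeys
\begin{equation}
\label{eq:onestep}
g_i^{FW}\le\max\left(c_1\sqrt{\Delta^2MD_i/\rho},\;c_2D_i\right),
\end{equation}
with $c_1=1+\sigma$ and $c_2=2(1+\sigma)/(1-2\sigma)$. The next lemma shows that nothing is lost in this estimate. It is not needed for the theorem, and is proved in Appendix~\ref{app:lemma}.

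\begin{lemma}
\label{lem:sharp}
For every $\sigma\in[0,1/2)$, the estimate \eqref{eq:onestep} fails in general if one of $c_1,c_2$ is decreased and the other is kept fixed.
\end{lemma}

The lemma concerns one iteration, and we do not claim that \eqref{eq:new} is optimal over a whole run. The resulting bound on the stopping time is given in Appendix~\ref{app:complexity}.

\subsection{Comparison with the Original Proof}
\label{sub:comparison}

Both proofs use the descent lemma and distinguish two regimes, one for each term of the bound. Table~\ref{tab:comparison} lists the differences, which have two causes.

First, we select the iteration before estimating anything. Linear and quadratic lower bounds on the decrease then never have to be added together. This removes the partition of the iterations, the sums and minima over its classes, and the concluding case distinction.

Second, we keep the error in terms of $\tg_i$. The original proof first derives $\epsilon_i\le\sigma g_i^{FW}$, which requires a lower bound on the true gap as well as an upper bound, and then rewrites each regime in terms of $g_i^{FW}$. We use only the upper bound, and only once. The factor $1-3\sigma$, and with it the restriction $\sigma<1/3$, comes from the omitted rewriting.

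\begin{table}[t]
\caption{Steps in the proof of \cite{venturini2023} and in Appendix~\ref{app:theorem}.}
\label{tab:comparison}
\centering
\begin{tabular}{lcc}
\toprule
 & Original & Here\\
\midrule
Gaps per iteration & 3 & 2\\
Comparisons between gaps & 3 & 1\\
Error bounded by the true gap & yes & no\\
Partition of the iterations & yes & no\\
Case distinctions & 2 & 1\\
Iterations examined & $n$ & 1\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We derived the nonconvex rate of the inexact FW method from one iteration of small decrease. The ingredients are classical, and the simplification comes from the steps that this choice, together with the use of the estimated gap, makes unnecessary. The argument covers every stepsize rule admitted in \cite{venturini2023}, tolerates larger gradient errors, and sharpens the dependence of the rate on those errors.

\begin{thebibliography}{99}

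\bibitem{frank1956}
M.~Frank and P.~Wolfe, An algorithm for quadratic programming, Naval Res. Logist. Quart. \textbf{3}, 95 (1956).

\bibitem{venturini2023}
S.~Venturini, A.~Cristofari, F.~Rinaldi, and F.~Tudisco, Learning the right layers: a data-driven layer-aggregation strategy for semi-supervised learning on multilayer graphs, arXiv:2306.00152 (2023).

\bibitem{palmieri2026}
A.~Palmieri, F.~Rinaldi, S.~Salzo, and S.~Venturini, Iteration complexity of inexact projection-free methods for bilevel optimization, arXiv:2602.23076 (2026).

\bibitem{lacoste2016}
S.~Lacoste-Julien, Convergence rate of Frank-Wolfe for non-convex objectives, arXiv:1607.00345 (2016).

\bibitem{nesterov2004}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization} (Kluwer, 2004).

\bibitem{bomze2020}
I.~M. Bomze, F.~Rinaldi, and D.~Zeffiro, Active set complexity of the away-step Frank-Wolfe algorithm, arXiv:1912.11492 (2019).

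\bibitem{pokutta2023}
S.~Pokutta, The Frank-Wolfe algorithm: a short introduction, arXiv:2311.05313 (2023).

\bibitem{freund2016}
R.~M. Freund and P.~Grigas, New analysis and results for the Frank-Wolfe method, Math. Program. \textbf{155}, 199 (2016).

\bibitem{pedregosa2020}
F.~Pedregosa, G.~N\'egiar, A.~Askari, and M.~Jaggi, Linearly convergent Frank-Wolfe with backtracking line-search, arXiv:1806.05123 (2018).

\bibitem{hu2026}
T.~Hu, Robustness of the Frank-Wolfe method under inexact oracles and the cost of linear minimization, arXiv:2601.11548 (2026).

\end{thebibliography}

\onecolumngrid
\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}

Since $D_0+\dots+D_{n-1}=f(\bt_0)-f(\bt_n)\le h$, some $i<n$ has $D_i\le h/n$. Put $C=\Delta^2M$, so that $M\|d_i\|^2\le C$.
\begin{itemize}
\item If $\tg_i<C$, then $\bar\eta_i\ge\tg_i/C$, and \eqref{eq:decrease} gives $D_i\ge\rho\,\tg_i^{\,2}/C$.
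\item If $\tg_i\ge C$, then \eqref{eq:step} forces $\eta_i=1$. Hence \eqref{eq:descent}, \eqref{eq:error} at $\bt=\hat{\bt}_i$, and \eqref{eq:relative} give $D_i\ge\tg_i-\epsilon_i-C/2\ge(1/2-\sigma)\,\tg_i$.
\end{itemize}
In either case,
\begin{equation}
\label{eq:estbound}
\tg_i\le\max\left(\sqrt{\frac{CD_i}{\rho}},\frac{2D_i}{1-2\sigma}\right)
\le\max\left(\sqrt{\frac{Ch}{n\rho}},\frac{2h}{n(1-2\sigma)}\right).
\end{equation}
By \eqref{eq:error}, the functions maximized in \eqref{eq:truegap} and \eqref{eq:estgap} differ by at most $\epsilon_i$, so
\begin{equation}
\label{eq:compare}
g_n^*\le g_i^{FW}\le\tg_i+\epsilon_i\le(1+\sigma)\,\tg_i .
\end{equation}
This proves \eqref{eq:new}. The bound \eqref{eq:old} follows because $(1+\sigma)(1-\sigma)\le1$ and $(1+\sigma)(1-3\sigma)\le1-2\sigma$. \qed

\section{Proof of Lemma~\ref{lem:sharp}}
\label{app:lemma}

Let $S\subset\mathbb R^2$ be an equilateral triangle with unit sides and vertices $0,u,v$. Given $t>0$, define $a,b\in\mathbb R^2$ by
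\[
a^\top u=-(1-\sigma)t,\qquad a^\top v=-(1+\sigma)t,\qquad b^\top u=b^\top v=-t .
\]
Take $f(\bt)=a^\top\bt+\|\bt\|^2/2$, $\bt_0=0$ and $\tn f(\bt_0)=b$. Then $\Delta=M=1$, $\tg_0=t$ and $g_0^{FW}=(1+\sigma)t$. The linear function $(a-b)^\top\bt$ takes the values $0,\sigma t,-\sigma t$ at the vertices, so \eqref{eq:error} and \eqref{eq:relative} hold with $\epsilon_0=\sigma t$. Choose $\hat{\bt}_0=u$ and $\eta_0=\bar\eta_0=\min(1,t)$. The decrease is
\[
D_0=(1-\sigma)t\eta_0-\eta_0^2/2>0,
\]
and \eqref{eq:decrease} holds with $\rho=D_0/(\eta_0t)$. The two terms in \eqref{eq:onestep} are thus $c_1\sqrt{\eta_0t}$ and $c_2D_0$.
\begin{itemize}
\item If $t<1$, the first term equals $g_0^{FW}$, while the second is $(1+\sigma)t^2<g_0^{FW}$. So $c_1$ cannot be decreased.
\item If $t>1$, the first term is $(1+\sigma)\sqrt t<g_0^{FW}$, while $g_0^{FW}/D_0\to c_2$ as $t\downarrow1$. So $c_2$ cannot be decreased. \qed
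\end{itemize}

\section{Complexity Analysis}
\label{app:complexity}

Suppose that the method stops at the first index $i$ with $\tg_i\le\tau$, for a tolerance $\tau>0$. Let the stepsizes satisfy \eqref{eq:step}--\eqref{eq:decrease}, and let Assumption~\ref{ass:error} hold with $\epsilon_i\le\sigma\tau$, where $0\le\sigma<1/2$. Then the stopping index is smaller than every positive integer
\begin{equation}
\label{eq:count}
n\ge\max\left(\frac{\Delta^2Mh}{\rho\tau^2},\frac{2h}{(1-2\sigma)\tau}\right).
\end{equation}
Indeed, otherwise $\tg_i>\tau$ for all $i<n$, so \eqref{eq:relative} holds at these iterations. They are the only ones used in Appendix~\ref{app:theorem}, and \eqref{eq:estbound} gives $\tg_i\le\tau$ for one of them, a contradiction. At the stopping index, $g_i^{FW}\le\tg_i+\epsilon_i\le(1+\sigma)\tau$.

This recovers the iteration count of \cite[Theorem~3.1]{palmieri2026}. That count assumes $\epsilon_i\le\sigma\tau/(1+\sigma)$ with $\sigma<1/3$, and its two terms are those of \eqref{eq:count} multiplied by $(1+\sigma)^2/(1-\sigma)^2$ and $(1+\sigma)(1-2\sigma)/(1-3\sigma)$, respectively. Both factors are at least one.

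\end{document}
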